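\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A One-Cancellation Proof of the Label Flip Theorem for Offline RLHF}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Direct Preference Optimization (DPO) can be steered by an attacker who reverses labels in its training set.
The main structural theorem of Yang, Xu and Lai states that, for log-linear policies, each reversal moves the gradient by a vector that is independent of the policy parameter.
We prove this theorem at full strength with a single cancellation.
Every nonlinear term of the loss is a normalizer that does not depend on which response won, so the sigmoid need not be differentiated and the DPO margin need not be computed.
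The principle is the classical one behind loss factorization for exponential families; our contribution is to apply it to both normalizers of DPO at once.
We also give short, self-contained proofs of three guarantees built on the theorem: policy closeness, binary coefficients for the lattice attack, and support recovery for the matching pursuit attack.
\end{abstract}

\section{Introduction}\label{sec:intro}

Reinforcement learning from human feedback (RLHF) fits a policy to human comparisons between responses~\cite{christiano}.
In the offline setting the comparisons are stored before training, and Direct Preference Optimization (DPO)~\cite{rafailov} fits the policy by maximizing their Bradley--Terry likelihood~\cite{bradley}.
Anyone who can edit the stored data can therefore influence the policy.

Two kinds of edit have been analyzed for log-linear DPO: (i) adding comparisons, by Nika et al.~\cite{nika}; and (ii) reversing existing labels, by Yang, Xu and Lai~\cite{yangA}.
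The second analysis rests on Theorem~3.1 of~\cite{yangA}, which says that a flip adds a fixed vector to the gradient.
That paper singles it out as its main technical observation, and it is what we call the main theorem.
It turns poisoning into a subset-sum problem for vectors, and it underlies both the attacks of~\cite{yangA} and the defenses of~\cite{yangB}.

We know of two routes to this theorem.
Both begin by reducing the DPO margin to an affine function of the parameter.
The first~\cite{yangA,yangB} then computes the nonlinear gradient for each label and cancels the sigmoid factors.
The second, which is shorter, applies the identity $\log\sigma(t)-\log\sigma(-t)=t$, the linear-odd property of the logistic loss studied by Patrini et al.~\cite{patrini}.
That work predates DPO, but its specialization is immediate, and we regard it as the simplest proof previously available.

In this paper we substitute the definitions and obtain
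\[
\text{loss}=\text{label-free function}+\text{constant}-\beta\,\psi(\text{winner})^\top\theta .
\]
The theorem can be read off this line.
Compared with the first route, the whole gradient computation disappears.
Compared with the second, the saving is small: two cancellations become one.
We do not claim a new principle, since separating a label-free normalizer from a linear statistic is classical and is also the starting point of~\cite{patrini}.

We then shorten the path from the theorem to three guarantees of~\cite{yangA}, using known techniques.
First, we prove policy closeness without the two lemmas imported from~\cite{nika}, and without the factor $2\sqrt d$.
Second, we obtain both coefficient guarantees for the Binary-Aware Lattice Attack (BAL-A) from one comparison.
Third, we prove recovery for the Binary Matching Pursuit Attack (BMP-A) without reference to the appendix of~\cite{wen}.

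\textbf{Additional Related Work}:
The ideas used here come from weakly supervised learning and sparse approximation.
Appendix~\ref{app:related} gives their sources.
Appendix~\ref{app:ext} treats general score functions, and Appendix~\ref{app:proofs} proves the results of the main text.

\section{Problem Formulation}\label{sec:formulation}

\subsection{Offline RLHF and DPO}

The dataset $\mathcal D$ consists of $n$ comparisons $(s_i,a_i,a_i',o_i)$.
Here $s_i$ is a prompt, $a_i$ and $a_i'$ are responses, and $o_i\in\{+1,-1\}$ is the label.
The \emph{winner} is $a_i$ if $o_i=+1$ and $a_i'$ if $o_i=-1$.

\begin{definition}[Log-linear policy~\cite{nika}]\label{def:loglinear}
Given features $\psi(s,a)\in\mathbb R^d$ with $\|\psi(s,a)\|_2\le1$, the policy with parameter $\theta\in\mathbb R^d$ is
\[
\pi_\theta(a\mid s)=\frac{e^{\psi(s,a)^\top\theta}}{Z_\theta(s)},
\qquad
Z_\theta(s)=\sum_{c\in\mathcal A}e^{\psi(s,c)^\top\theta}.
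\]
\end{definition}

The response set $\mathcal A$ is finite, as it must be for this sum to converge with bounded features.
Fix a reference policy $\mu$ with positive probabilities, a vector $\theta_\mu$, and constants $\beta,\lambda>0$.
In~\cite{yangA} the reference is $\mu=\pi_{\theta_\mu}$; we do not need this.
With $\sigma(t)=1/(1+e^{-t})$, the implicit reward, the per-sample loss and the DPO objective are
\begin{gather}
f_\theta(s,a)=\beta\log\frac{\pi_\theta(a\mid s)}{\mu(a\mid s)},
\qquad
\ell_i(\theta)=-\log\sigma\bigl(o_i[f_\theta(s_i,a_i)-f_\theta(s_i,a_i')]\bigr),\label{eq:loss}\\
L_{\mathrm{DPO}}(\theta;\mathcal D)=\sum_{i=1}^n\ell_i(\theta)+\frac\lambda2\|\theta-\theta_\mu\|_2^2.\notag
\end{gather}
The argument of $\sigma$ is called the \emph{margin}.
Since $\sigma(p-q)=e^p/(e^p+e^q)$, the loss $\ell_i$ is the negative logarithm of the Bradley--Terry probability of the winner.

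\subsection{Preference Attack}

An attack is a vector $x\in\{0,1\}^n$.
It produces the dataset $\tilde{\mathcal D}(x)$, in which $o_i$ is negated whenever $x_i=1$.
The attacker wants training on $\tilde{\mathcal D}(x)$ to return a policy near a target $\pi_{\theta^\dagger}$, with $\|x\|_0$ small.
As in~\cite{nika}, distance is measured by
$\|\pi-\pi'\|_1=\mathbb E_{s\sim\rho}\sum_a|\pi(a\mid s)-\pi'(a\mid s)|$
for a fixed prompt distribution $\rho$.

\section{Label Flip Attack on DPO}\label{sec:flip}

\subsection{Effect of a Single Flip}

\begin{theorem}[Constant gradient shift; Theorem~3.1 of~\cite{yangA}]\label{thm:main}
Let $\tilde\ell_i$ be the loss~\eqref{eq:loss} with $o_i$ replaced by $-o_i$, and let $\Delta\psi_i=\psi(s_i,a_i)-\psi(s_i,a_i')$.
Then, for all $\theta\in\mathbb R^d$,
\[
\nabla\tilde\ell_i(\theta)-\nabla\ell_i(\theta)=o_i\,\beta\,\Delta\psi_i .
\]
\end{theorem}

The proof, in Appendix~\ref{app:main}, is one identity.
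If $c$ is the winner, then
\begin{equation}\label{eq:split}
\ell_i(\theta)=A_i(\theta)+\beta\log\mu(c\mid s_i)-\beta\,\psi(s_i,c)^\top\theta ,
\end{equation}
where $A_i$ collects the Bradley--Terry normalizer and the policy normalizer.
A flip changes $c$ and leaves $A_i$ alone, so only the last term contributes to the gradient shift.

\subsection{Comparison with Earlier Proofs}

Table~\ref{tab:compare} lists the steps of each route.
The earlier routes remove the policy normalizer first, and then remove the nonlinearity of the loss by an identity between $\sigma(t)$ and $\sigma(-t)$.
In~\eqref{eq:split} both normalizers sit in $A_i$, whose gradient is never computed.
The Bradley--Terry form does the work of the sigmoid identity, because the two outcomes visibly share a denominator.
For the same reason, the argument applies unchanged to a choice among more than two responses (Appendix~\ref{app:ext}).

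\begin{table}[ht]
\centering\small
\begin{tabular}{lccc}
\toprule
 & Gradient route~\cite{yangA,yangB} & Linear-odd route~\cite{patrini} & This paper\\
\midrule
Reduce the margin to affine form & yes & yes & no\\
Differentiate $\log\sigma$ & yes & no & no\\
Algebra used for $\sigma$ & $\sigma(t)+\sigma(-t)=1$ & $\sigma(t)/\sigma(-t)=e^t$ & Bradley--Terry form\\
Cancellations of nonlinear terms & two & two & one\\
\bottomrule
\end{tabular}
\caption{Steps in three proofs of Theorem~\ref{thm:main}.}
\label{tab:compare}
\end{table}

\subsection{From Gradient Shift to Policy Closeness}

Put $v_i=o_i\beta\Delta\psi_i$, $V=[v_1,\dots,v_n]$ and $g^\dagger=\nabla L_{\mathrm{DPO}}(\theta^\dagger;\mathcal D)$.
Summing Theorem~\ref{thm:main} over the flipped indices gives the reduction of~\cite{yangA}:
\begin{equation}\label{eq:reduction}
\nabla L_{\mathrm{DPO}}(\theta^\dagger;\tilde{\mathcal D}(x))=Vx+g^\dagger .
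\end{equation}

\begin{lemma}[Dimension-free policy closeness]\label{lem:policy}
The objective $L_{\mathrm{DPO}}(\,\cdot\,;\tilde{\mathcal D}(x))$ is $\lambda$-strongly convex.
Let $\hat\theta$ be its minimizer and let $m>0$ be any strong convexity constant for it.
If $\|Vx+g^\dagger\|_2\le\varepsilon$, then
\[
\|\pi_{\hat\theta}-\pi_{\theta^\dagger}\|_1\le\|\hat\theta-\theta^\dagger\|_2\le\varepsilon/m .
\]
\end{lemma}

Lemma~\ref{lem:policy} gives policy error at most $\eta$ when $\varepsilon\le m\eta$.
It therefore contains Lemma~3.2 of~\cite{yangA}, which asks for $\varepsilon\le m\eta/(2\sqrt d)$.
The attacker's remaining task is to make $\|Vx+g^\dagger\|_2$ small, and the next two sections concern the two methods of~\cite{yangA} for doing so.

\section{Binary-Aware Lattice Attack (BAL-A)}\label{sec:bal}

BAL-A relaxes $x$ to an integer vector $z$.
For a penalty $M>0$, it approximately minimizes
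\[
F_M(z)=\|Vz+g^\dagger\|_2^2+M^2\|z\|_2^2 .
\]

\begin{theorem}[Binary coefficients; Lemma~4.1 and Theorem~4.2 of~\cite{yangA}]\label{thm:bal}
Suppose that $\|v_i\|_2\le B$ for all $i$, and that some $x^\star\in\{0,1\}^n$ with $K^\star$ ones satisfies $\|Vx^\star+g^\dagger\|_2\le R$.
Let
\[
M\ge M_0:=\tfrac13\Bigl(B\sqrt{K^\star}+\sqrt{B^2K^\star+6BR+3B^2}\Bigr),
\]
and let $\Lambda$ be $\mathbb Z^n$ or $\mathbb Z_{\ge0}^n$.
Then every minimizer $z$ of $F_M$ on $\Lambda$ satisfies
\[
\|z\|_\infty\le1
\qquad\text{and}\qquad
F_M(z)\le F_M(x^\star)\le R^2+M^2K^\star .
\]
In particular, $z\in\{0,1\}^n$ when $\Lambda=\mathbb Z_{\ge0}^n$.
\end{theorem}

As in~\cite{yangA}, Theorem~\ref{thm:bal} concerns exact minimizers, and its proof moves one large coordinate toward zero.
Making this move inside $\Lambda$ handles both domains together.
This matters because a minimizer on $\mathbb Z_{\ge0}^n$ need not be a minimizer on $\mathbb Z^n$.
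The proof also covers the endpoint $M=M_0$.

\section{Binary Matching Pursuit Attack (BMP-A)}\label{sec:bmp}

In this section the columns of $V$ are nonzero, and
\[
u_i=\frac{v_i}{\|v_i\|_2},\qquad
b=\min_i\|v_i\|_2,\qquad
B=\max_i\|v_i\|_2,\qquad
\mu(V)=\max_{i\ne j}|\langle u_i,u_j\rangle| ,
\]
with $\mu(V)=0$ if $n=1$.
BMP-A starts from the residual $r=-g^\dagger$.
At each step it selects an unused index $i$ with the largest score $|\langle u_i,r\rangle|$ and replaces $r$ by $r-v_i$.
It halts after a step that leaves $\|r\|_2\le\varepsilon$, or after $K$ steps, and flips the selected labels.

\begin{theorem}[Support recovery; Theorem~5.3 of~\cite{yangA}]\label{thm:bmp}
Let $x^\star\in\{0,1\}^n$ have support $S$ of size $K^\star$, with $1\le K^\star\le K$ and $\|Vx^\star+g^\dagger\|_2\le\varepsilon$.
If
\begin{equation}\label{eq:coh}
(2K^\star-1)\,\mu(V)B+2\varepsilon<b ,
\end{equation}
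then BMP-A selects only indices in $S$, halts after exactly $K^\star$ steps, and returns $x^\star$.
\end{theorem}

Condition~\eqref{eq:coh} is equivalent to the two conditions of~\cite{yangA} taken together.
The proof shows that one fixed threshold separates the remaining correct indices from all others at every step.
The same threshold rules out an early stop.

\section{Conclusion}

We have derived the label flip theorem for log-linear DPO from the fact that its two normalizers do not depend on the label.
We have also given short proofs of the policy closeness, binary coefficient and support recovery guarantees built on it.
Theorems~3.4, 4.3 and~5.4 of~\cite{yangA} already have brief direct proofs, and we offer no simplification of those.

\section*{Impact Statement}

This paper reproves guarantees for published attacks and introduces no new threat model.
The same identity is used to design defenses.

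\appendix

\section{Introduction: Additional Related Work}\label{app:related}

\subsection{Loss Factorization and Noisy Preferences}

The negative log-likelihood of an exponential family is a log-partition function minus a linear statistic, up to a constant.
Patrini et al.~\cite[Section~2.1]{patrini} recall this for logistic regression and then extend the factorization to every loss whose odd part is linear.
The same condition on the loss appears in~\cite{duplessis}.
Identity~\eqref{eq:split} is an instance of the exponential-family factorization, and~\cite{patrini} is the closest antecedent of our proof.

For DPO, combinations of the original and the flipped loss are used to handle random label noise in~\cite{mitchell,chowdhury}.
Lemma~2.2 of~\cite{yangB} restates Theorem~\ref{thm:main} as a consequence of the closed-form gradient, with the reference policy entering only through a constant offset.

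\subsection{Softmax Stability and Sparse Recovery}

The first inequality of Lemma~\ref{lem:policy} is the known $\ell_\infty$-to-$\ell_1$ Lipschitz bound for softmax; see, for example, \cite[Lemma~C.2]{cliff}.
It also follows from Pinsker's inequality and the Kullback--Leibler bound in~\cite{yangB}.
The second inequality is the usual strong convexity estimate, used in the same way in~\cite{yangA}.

The proof of Theorem~\ref{thm:bmp} is the standard coherence estimate for greedy selection and thresholding~\cite{tropp,donoho,benhaim}.
Wen and Li~\cite{wen} apply it to binary matching pursuit, and~\cite{yangA} adapts their inequalities to columns of unequal norm.

\section{Label Flip Attack: Extension to General Scores}\label{app:ext}

\begin{proposition}[Change of winner]\label{prop:ext}
Let $C$ be a finite set of candidates with scores $h_\theta(c)$ that are differentiable in $\theta$.
Let $\ell(\theta;c)=-\log\bigl(e^{h_\theta(c)}/\sum_{a\in C}e^{h_\theta(a)}\bigr)$ be the loss when $c$ wins.
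Then, for all $c,c'\in C$,
\[
\nabla\ell(\theta;c')-\nabla\ell(\theta;c)=\nabla h_\theta(c)-\nabla h_\theta(c').
\]
\end{proposition}

For two candidates, taking $h_\theta$ to be the implicit reward of a differentiable policy, or a reward model, gives the gradient identities in Propositions~C.1 and~C.2 of~\cite{yangA}.
For a log-linear policy and any number of candidates, the shift is $\beta(\psi(s,c)-\psi(s,c'))$.

\begin{proof}
The function $\ell(\theta;c)+h_\theta(c)=\log\sum_{a\in C}e^{h_\theta(a)}$ does not depend on $c$.
\end{proof}

\section{Proofs of Theorems}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Suppress the prompt $s_i$, and let $c$ be the winner.
The Bradley--Terry form of~\eqref{eq:loss} and the definitions of $f_\theta(c)$ and $\pi_\theta(c)$ give
\[
\ell_i(\theta)
=-\log\frac{e^{f_\theta(c)}}{e^{f_\theta(a_i)}+e^{f_\theta(a_i')}}
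=\underbrace{\log\bigl(e^{f_\theta(a_i)}+e^{f_\theta(a_i')}\bigr)+\beta\log Z_\theta}_{A_i(\theta)}
+\beta\log\mu(c)-\beta\,\psi(c)^\top\theta .
\]
A flip replaces $c$ by the other response $c'$ and does not change the smooth function $A_i$.
The gradient therefore changes by $\beta\psi(c)-\beta\psi(c')=o_i\beta\Delta\psi_i$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:policy}}

\begin{proof}
The function $A_i$ is the log-sum-exp of the two affine functions $\beta\psi(s_i,c)^\top\theta-\beta\log\mu(c\mid s_i)$, $c=a_i,a_i'$, so it is convex.
By~\eqref{eq:split}, each per-sample loss is convex for either label, and the objective is $\lambda$-strongly convex.

Put $w=\theta^\dagger-\hat\theta$.
The gradient vanishes at $\hat\theta$ and is given by~\eqref{eq:reduction} at $\theta^\dagger$.
Strong convexity thus gives
$m\|w\|_2^2\le\langle Vx+g^\dagger,w\rangle\le\varepsilon\|w\|_2$,
and so $\|w\|_2\le\varepsilon/m$.

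Fix a prompt $s$, and let $p_t=\pi_{\hat\theta+tw}(\cdot\mid s)$ and $X(a)=\psi(s,a)^\top w$.
Then $\dot p_t(a)=p_t(a)\bigl(X(a)-\mathbb E_{p_t}X\bigr)$, so
\[
\sum_a|\dot p_t(a)|
=\mathbb E_{p_t}\bigl|X-\mathbb E_{p_t}X\bigr|
\le\sqrt{\operatorname{Var}_{p_t}X}
\le\sqrt{\mathbb E_{p_t}X^2}
\le\|w\|_2 .
\]
Integrate over $t\in[0,1]$ and average over $s$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bal}}

\begin{proof}
Since $x^\star\in\Lambda$, we have $F_M(z)\le F_M(x^\star)\le R^2+M^2K^\star$.
If $B=0$ then $z=0$, so assume $B>0$.

Suppose $|z_j|\ge2$ for some $j$, and put $r=Vz+g^\dagger$.
Because $z\ne0$, we have $\|r\|_2<\sqrt{F_M(z)}\le R+M\sqrt{K^\star}$.
Move $z_j$ one unit toward zero to obtain $z'\in\Lambda$.
This raises the residual norm by at most $B$ and lowers $\|z\|_2^2$ by $2|z_j|-1\ge3$.
Hence
\[
F_M(z')-F_M(z)\le2B\|r\|_2+B^2-3M^2<2B\bigl(R+M\sqrt{K^\star}\bigr)+B^2-3M^2\le0 .
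\]
The last inequality holds because $M_0$ is the larger root of this concave quadratic in $M$.
This contradicts the minimality of $z$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bmp}}

\begin{proof}
Put $e=-g^\dagger-Vx^\star$ and $\tau=K^\star\mu(V)B+\varepsilon$.
Suppose the indices selected so far form a proper subset of $S$, as they do initially, and let $T$ be the rest of $S$.
Then $r=\sum_{j\in T}v_j+e$.
We have $|\langle u_i,v_j\rangle|\le\mu(V)B$ for $i\ne j$, and $|\langle u_i,e\rangle|\le\varepsilon$.
Together with~\eqref{eq:coh}, these bounds give
\[
|\langle u_i,r\rangle|\le\tau\quad(i\notin T),
\qquad
\langle u_i,r\rangle\ge b-(K^\star-1)\mu(V)B-\varepsilon>\tau\quad(i\in T).
\]
Since $T$ is nonempty, $\|r\|_2>\tau\ge\varepsilon$, and fewer than $K$ steps have been taken.
The algorithm therefore continues, and its next index lies in $T$.
By induction it has selected exactly $S$ after $K^\star$ steps.
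At that point $r=e$, and it halts.
\end{proof}

\end{document}
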